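\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathfrak{S}_\rho}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On balanced locations of dimensional facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how evenly a planner can spread the demand over $\rho$ identical dimensional facilities when their location is the only decision and every customer picks the cheapest one. For a convex facility in a convex planar region, let $k$ be the largest number of facilities that fit in a row in every direction. We prove that an exactly equal split is attainable for every continuous utility without ties if and only if $\rho$ is a prime power and $\rho\le k$. The arithmetic condition is necessary because, up to scale and an arbitrarily small error, every continuous equivariant map on the space of placements is the imbalance caused by some utility. We also estimate the maximum load that the planner can guarantee. If $\rho$ and $k$ are large and the facilities occupy a small fraction of the region, it is $1/\min\{\rho,k\}$ up to a factor $2+o(1)$. The factor is $1+o(1)$ when $\rho$ is a prime power or $\rho/k\to\infty$.
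\end{abstract}

\section{Introduction}

Balancing the workload of several servers is a basic goal in location analysis and territorial design. If the planner may charge a different price at each server, the matter is well understood: optimal transport provides prices under which the customers split in any prescribed proportions (\cite{AHA,CD,GKPR}). Often, however, all servers must offer the same terms, and the planner can only influence the customers through the places where the servers are built.

Mallozzi, Puerto and Rodr\'iguez-Madrena \cite{MPR} introduced a bilevel model in which location is the only decision and the servers are \emph{dimensional facilities}, that is, sets of a fixed shape that may not overlap. The planner places them, the demand underneath them is lost, and the other customers choose according to a general continuous utility. The two levels are linked by a congestion cost. In Example 1.2 of \cite{MPR} this cost is designed to push three facilities towards equal loads, and an approximately equal split is found numerically. This suggests the question of the present paper: when can the planner be sure that an exactly equal split exists, and how much congestion must be accepted otherwise? We consider identical facilities, since without some symmetry one facility may be the cheapest for everybody.

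Balancing by location has been studied for point facilities and Euclidean distance, see for example \cite{BBKW}. Pavone, Arsie, Frazzoli and Bullo \cite{PAFB} prove that a uniform density on a convex set has a Voronoi partition into any number of equal parts, and they give a counterexample for a non-uniform density on a line. We know of no such existence result for dimensional facilities or general utilities.

The closest methods come from convex equipartitions (\cite{KHA,BZ}). They rest on a Borsuk--Ulam theorem for configurations of $\rho$ points in the plane, which holds exactly when $\rho$ is a prime power. Its failure for other $\rho$ need not produce a counterexample to the problem at hand. Such counterexamples exist for envy-free division of a segment \cite{AK}, whereas convex partitions with equal areas and perimeters exist for every number of parts \cite{AAK}. There is also a literature on the topology of non-overlapping placements. Disks have the same homotopy type of configurations as points up to the size at which they stop fitting in a row; see \cite{BBK} for a box, \cite{Alpert} for a disk and \cite{AKM} for a strip. The homology in low degrees is compared with that of points in \cite{AKM} for disks in a strip and in \cite{GKW} for squares in a rectangle. We need equivariant statements of a similar kind for arbitrary convex shapes, and we prove them directly.

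Our answer is given in terms of the \emph{row number} $k$, the largest number of facilities that can be lined up inside the region in every direction. We make three contributions. First, we show that the load vectors produced by utilities are, near the equal split, as arbitrary as continuity and symmetry allow (Theorem \ref{universal}). Secondly, we prove that an equal split exists for every utility if and only if $\rho$ is a prime power and $\rho\le k$ (Theorem \ref{main}). Finally, we show that the row number also governs the unavoidable congestion when the facilities occupy a small fraction of the region (Theorem \ref{congestion}). In particular, if $k$ is large and $\rho$ is much larger, the best maximum load that can be guaranteed is asymptotically $1/k$. In the worst case, building many more facilities than fit in a row does not reduce congestion.

Section 2 presents the model and characterizes the existence of balanced solutions. Section 3 estimates the unavoidable congestion, and Section 4 works out two examples. Some conclusions and open questions close the paper.

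\section{A bilevel model and existence of balanced solutions}

\subsection{The model with identical facilities}

The demand region $\Omega$ and the facility $P$ are compact convex subsets of $\R^2$ with nonempty interior. We take $0\in P$ as the \emph{root point} and write $P^y=y+P$. The possible positions of a root point form the compact convex set
$$K=\{y\in\R^2: P^y\subseteq\Omega\}\subseteq\Omega .$$
Following \cite{MPR}, the \emph{suitable solutions} with $\rho$ facilities are the elements of
$$\Gamma_\rho=\{(q_1,\dots,q_\rho)\in K^\rho:\ \inte(P^{q_i})\cap\inte(P^{q_j})=\emptyset\text{ for all } i\ne j\}.$$
This set is compact, because overlapping is an open condition. We assume that $\rho\ge2$ and that $\Gamma=\Gamma_\rho$ is nonempty. The \emph{occupied fraction} is $\phi=\rho|P|/|\Omega|$, where $|\cdot|$ denotes area. The same bars denote the Euclidean norm, the length of an interval and the size of a finite set.

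The customers are distributed according to a probability measure $\mu$ on $\Omega$ with density $D$. A customer at $q$ pays $u(q,y)$ to use the facility $P^y$, where the \emph{utility} $u:\R^2\times\R^2\to\R$ is continuous. As in \cite{MPR}, smaller values are preferred. We call $u$ \emph{admissible} if
$$\mu\{q\in\Omega\setminus(P^y\cup P^{y'}):\ u(q,y)=u(q,y')\}=0\qquad\text{for all }(y,y')\in\Gamma_2 .$$
For $Q=(q_1,\dots,q_\rho)\in\Gamma$, the region to be served is $\Omega(Q)=\Omega\setminus\bigcup_i\inte(P^{q_i})$. For an admissible utility, the lower level problem of \cite{MPR} is solved by the regions
$$A_i(Q)=\{q\in\Omega(Q):\ u(q,q_i)<u(q,q_j)\text{ for all }j\ne i\}.$$
The \emph{load} of facility $i$ is $\omega_i(Q)=\mu(A_i(Q))$. The loads add up to the served demand $\sigma(Q)=\mu(\Omega(Q))$. We say that $Q$ is \emph{balanced} if $\omega_1(Q)=\dots=\omega_\rho(Q)$. With a fixed installation cost $I$, a congestion cost $C$ and a lost demand cost $L$, both continuous, the problem of the planner is
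$$\min_{Q\in\Gamma}\ \rho I+\sum_{i=1}^\rho C(\omega_i(Q))+L(1-\sigma(Q)).\eqno{\text{BL}}$$

The \emph{row number} $k$ is the largest integer such that
$$(k-1)(P-P)\subseteq K-K .$$
Two facilities overlap exactly when their root points differ by a vector of $\inte(P-P)$. Hence $k$ is the largest number of facilities that can be placed in $\Omega$ with collinear root points, whichever direction is prescribed for the line. For a compact convex set $H$, put $w_H(v)=\max_{z,z'\in H}\langle v,z-z'\rangle$. The definition gives
\begin{equation}\label{width}
w_K(v)\ge(k-1)\,w_P(v)\qquad\text{for all }v\in\R^2 .
\end{equation}

The symmetric group $\Sym$ acts on $\rho$-tuples by relabeling, and a map is \emph{equivariant} if it commutes with this action.

\begin{Lem}\label{basic}
\begin{enumerate}
\item For an admissible utility, $\omega=(\omega_1,\dots,\omega_\rho):\Gamma\to\R^\rho$ is continuous and equivariant. The map $Q\mapsto D\mathbf 1_{\Omega(Q)}$ is continuous from $\Gamma$ to $L^1(\Omega)$.
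\item Let $x$ denote the first coordinate of $q$. If $F$ is continuous, then $u(q,y)=|q-y|+F(x,y)$ is admissible for every density.
\end{enumerate}
\end{Lem}
\begin{proof}
Fix $Q\in\Gamma$. Almost every customer lies on the boundary of no facility and, if uncovered, has no ties. For such a customer, membership in $\Omega(Q')$ and in $A_i(Q')$ is constant for $Q'$ near $Q$. Dominated convergence gives both continuity claims, and equivariance is clear.

Now let $y\ne y'$. On a fixed vertical line, the ties lie in one level set of $q\mapsto|q-y|-|q-y'|$. A nonempty level set is a branch of a hyperbola, the bisector of $y$ and $y'$, or a ray of the line through them. So all but finitely many vertical lines contain at most two ties, and Fubini's theorem applies.
\end{proof}

\subsection{Resolution via equivariant maps}

Let $\mathcal C_\rho$ be the space of $\rho$-tuples of distinct points of $\R^2$, and let $W=\{z\in\R^\rho:\sum_iz_i=0\}$. We use the following result. Its nonexistence part goes back to Vassiliev \cite{Vassiliev}, see also \cite{KHA}.

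\begin{Thm}[Blagojevi\'c and Ziegler {\cite[Theorem 1.2]{BZ}}]\label{BZthm}
For $\rho\ge2$, a continuous equivariant map $\mathcal C_\rho\to W\setminus\{0\}$ exists if and only if $\rho$ is not a prime power.
\end{Thm}

Our first task is to turn configurations of points into suitable solutions. Continuity will come from the usual selection argument (see \cite{Browder}).

\begin{Lem}\label{selection}
Let $Z$ be a metrizable space on which $\Sym$ acts continuously. For $z\in Z$, let $\Lambda(z)$ be a convex subset of $(\R^d)^\rho$, with $\Lambda(\pi z)=\pi\Lambda(z)$ for all $\pi\in\Sym$. Suppose that every point has a neighborhood on which the sets $\Lambda(z)$ have a common element. Then there is a continuous equivariant map $f$ with $f(z)\in\Lambda(z)$ for all $z$.
\end{Lem}
\begin{proof}
Combining the common elements with a partition of unity gives a continuous selection $f_0$. Take $f(z)=\frac1{\rho!}\sum_\pi\pi^{-1}f_0(\pi z)$.
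\end{proof}

For $Y=(y_1,\dots,y_\rho)\in\mathcal C_\rho$ and $0<t\le1$, consider the convex set
$$\Lambda_t(Y)=\{Q\in K^\rho:\ \langle y_i-y_j,\,q_i-q_j\rangle>t\,w_P(y_i-y_j)\text{ for all }i\ne j\}.$$
An element of $\Lambda_t(Y)$ belongs to $\Lambda_t(Y')$ for all $Y'$ near $Y$. Thus Lemma \ref{selection} applies as soon as these sets are nonempty. If $\langle v,q_i-q_j\rangle\ge w_P(v)$ for some $v\neq0$, then a line orthogonal to $v$ separates the interiors of $P^{q_i}$ and $P^{q_j}$. In particular, $\Lambda_1(Y)\subseteq\Gamma$.

For each $v\in\R^2$, including $v=0$, fix a point $s(v)\in K$ that maximizes $\langle v,\cdot\rangle$ on $K$. Then
\begin{equation}\label{monotone}
\langle v-v',\,s(v)-s(v')\rangle\ge0,\qquad \langle v,\,s(v)-s(-v)\rangle=w_K(v).
\end{equation}

\begin{Lem}\label{zero}
If $\rho$ is a prime power and $\rho\le k$, then every continuous equivariant map $g:\Gamma\to W$ has a zero.
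\end{Lem}
\begin{proof}
Given $Y\in\mathcal C_\rho$, put
$$q_i=\frac1{\rho-1}\sum_{l\ne i}s(y_i-y_l)\in K .$$
(When $K$ is the unit disk, these are the spatial ranks of multivariate statistics, cf.\ \cite{Chaudhuri}.) Let $i\ne j$ and $v=y_i-y_j$. Since $v=(y_i-y_l)-(y_j-y_l)$, relations (\ref{monotone}) and (\ref{width}) give
\begin{align*}
(\rho-1)\langle v,q_i-q_j\rangle&=\langle v,s(v)-s(-v)\rangle+\sum_{l\ne i,j}\langle v,s(y_i-y_l)-s(y_j-y_l)\rangle\\
&\ge w_K(v)\ge(\rho-1)\,w_P(v).
\end{align*}
So $\Lambda_t(Y)\ne\emptyset$ for every $t<1$. Let $f_t:\mathcal C_\rho\to K^\rho$ be a continuous equivariant selection.

Extend $g$ to a continuous equivariant map $K^\rho\to W$, by Tietze's theorem and averaging over $\Sym$. By Theorem \ref{BZthm}, $g\circ f_t$ vanishes at some $Y^t$. Along a suitable sequence $t\to1$, the tuples $f_t(Y^t)$ converge to some $Q\in K^\rho$, and each direction $(y^t_i-y^t_j)/|y^t_i-y^t_j|$ converges to a unit vector $v_{ij}$. Then $g(Q)=0$ and $\langle v_{ij},q_i-q_j\rangle\ge w_P(v_{ij})$ for all $i\ne j$, so $Q\in\Gamma$.
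\end{proof}

Beyond the row number, a simple utility prevents balance. It is the Euclidean distance plus a charge that depends linearly on the site.

\begin{Lem}\label{row}
If $\rho>k$, there is a linear form $\ell$ such that, for the admissible utility $u(q,y)=|q-y|+\ell(y)$, at most $k$ facilities of any suitable solution have positive load.
\end{Lem}
\begin{proof}
By the maximality of $k$, there is $v\in P-P$ with $kv\notin K-K$. Suppose that the root points of $k+1$ non-overlapping facilities in $\Omega$ lie on a line parallel to $v$. Consecutive ones differ by $tv$ with $t\ge1$, so the two extreme ones differ by $tv$ with $t\ge k$. As $K-K$ is convex and contains $0$, this gives $kv\in K-K$, a contradiction.

Let $\ell\ne0$ be a linear form with $\ell(v)=0$. We have shown that $\max_i\ell(q_i)-\min_i\ell(q_i)$ is positive on the compact set $\Gamma_{k+1}$. After scaling $\ell$, it exceeds $\diam\Omega$ there. On the other hand, if facility $i$ has a customer $q$, then
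$$\ell(q_i)-\ell(q_j)<|q-q_j|-|q-q_i|\le\diam\Omega\qquad\text{for all }j\ne i .$$
Hence no $k+1$ facilities can all have customers.
\end{proof}

To obtain a counterexample when $\rho$ is not a prime power, the map of Theorem \ref{BZthm} must be produced by actual customers. This map may depend on all the facilities at once, while a customer evaluates each site on its own. The next theorem overcomes this difficulty. It is a continuous relative of Saari's theorem that plurality rankings can be prescribed independently on all subsets of a finite set of candidates \cite{Saari}.

\begin{Thm}\label{universal}
Let $D$ be any density, let $g:\Gamma\to W$ be continuous and equivariant, and let $\varepsilon>0$. Then there are $\tau>0$ and an admissible utility such that
$$\Bigl|\,\omega_i(Q)-\sigma(Q)\Bigl(\frac1\rho+\tau g_i(Q)\Bigr)\Bigr|\le\tau\varepsilon\qquad\text{for all }Q\in\Gamma\text{ and all }i .$$
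\end{Thm}
\begin{proof}
The $\rho$ differences inside the absolute value add up to zero, so it suffices to bound each of them from below by $-\tau\varepsilon/\rho$. Put $\varepsilon'=\varepsilon/(4\rho)$. Extend $g$ to a continuous equivariant map $(\R^2)^\rho\to W$ with compact support. Choose $h>0$ so small that two root points of a suitable solution are always more than $2h$ apart, and that no coordinate of $g$ changes by more than $\varepsilon'$ when each point moves by at most $h$. Take a square grid with $M\ge\rho$ cells of side $h$ whose translates by $(t,t)$, $0\le t\le h$, all cover $K$.

\smallskip
\noindent\emph{Step 1: a random ranking of the cells.} On $[0,1]$ define
$$\chi(r)=2r-1,\qquad G(r)=\Bigl(\int_r^1\chi\Bigr)^{\rho-1}=(r-r^2)^{\rho-1},\qquad \psi=c\Bigl(G-\int_0^1G\Bigr).$$
Since $G$ is not constant, $c$ can be chosen so that $\int_0^1\psi G=(\rho-1)/\rho$. Both $\chi$ and $\psi$ have integral zero.

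Fix a translate of the grid. For a set $H$ of $\rho$ cells and $a\in H$, let $g_a(H)$ be the coordinate belonging to $a$ of the value of $g$ at the centers of the cells of $H$. By equivariance, it does not depend on the order in which the cells are listed. For $\xi\in[0,1]^M$ put
$$T_{a,H}(\xi)=\psi(\xi_a)\prod_{b\in H\setminus\{a\}}\chi(\xi_b),\qquad p(\xi)=1+\tau\sum_{|H|=\rho}\ \sum_{a\in H}g_a(H)\,T_{a,H}(\xi).$$
As $g$ is bounded, we can fix $0<\tau<1/\varepsilon'$ such that $p>0$ for every translate. Then $p$ is a probability density. Let $\xi$ have this density.

\smallskip
\noindent\textbf{Claim.} \emph{For $a\in H$, the probability that $\xi_a<\xi_b$ for all $b\in H\setminus\{a\}$ is $1/\rho+\tau g_a(H)$.}

\smallskip
\noindent\emph{Proof of the Claim.} We integrate $p$ over this event. The constant term gives $1/\rho$. A set $H'\ne H$ contains a cell outside $H$, and integration in the variable of that cell annihilates all terms of $H'$. The integral of $T_{a,H}$ over the event is $\int\psi G=(\rho-1)/\rho$. For $b\in H\setminus\{a\}$, the function $T_{b,H}$ has total integral zero, it has integral $(\rho-1)/\rho$ over the event that $\xi_b$ is smallest in $H$, and it is symmetric in the other $\rho-1$ variables of $H$. Its integral over our event is therefore $-1/\rho$. Finally, since $g$ takes values in $W$,
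$$\frac{\rho-1}\rho\, g_a(H)-\frac1\rho\sum_{b\in H\setminus\{a\}}g_b(H)=g_a(H).$$
This proves the Claim.

\smallskip
\noindent\emph{Step 2: continuous preferences.} Choose an integer $J$ with $2\rho/J\le\tau\varepsilon'$. The \emph{core} of a cell is the set of its points at distance at least $h/(3J)$ from its boundary. Draw $t$ uniformly from $\{0,h/J,\dots,(J-1)h/J\}$, and then draw $\xi$ for the translate by $(t,t)$. A given point of $K$ lies outside the cores for at most two values of $t$, one for each coordinate.

For each value of $t$ and each ranking of the cells, fix a continuous function on $\R^2$ that is equal on every core to the rank of its cell. Ranking the cells by increasing $\xi_a$, we obtain a random function with finitely many possible values $f_l$. Let $p_l>0$ be their probabilities. For $Q\in\Gamma$, put
$$\mathcal E_i(Q)=\{l:\ f_l(q_i)\le f_l(q_j)-1\text{ for all }j\ne i\}.$$
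The root points of $Q$ lie in distinct cells, and with probability at least $1-2\rho/J$ all of them lie in cores. By the Claim and the choice of $h$,
\begin{equation}\label{prob}
\sum_{l\in \mathcal E_i(Q)}p_l\ \ge\ \frac1\rho+\tau g_i(Q)-2\tau\varepsilon' .
\end{equation}

\noindent\emph{Step 3: distributing the preferences over $\Omega$.} Choose disjoint closed intervals $I_l\subset(0,1)$ with $|I_l|=(1-\tau\varepsilon')p_l$. Let $\lambda_l$ be a continuous function of period $1$ that equals $1$ on $I_l$ and $0$ on the other intervals. For a positive integer $\nu$, and with $x$ the first coordinate of $q$, define
$$u(q,y)=|q-y|+2\diam(\Omega)\sum_l\lambda_l(\nu x)f_l(y).$$
This utility is admissible by Lemma \ref{basic}. Let $U_l^\nu=\{q\in\Omega:\nu x\in I_l+\mathbb Z\}$. If $l\in \mathcal E_i(Q)$, then $U_l^\nu\cap\Omega(Q)\subseteq A_i(Q)$.

As $\nu\to\infty$, the indicator function of $U_l^\nu$ converges weakly$^*$ in $L^\infty(\Omega)$ to the constant $|I_l|$. Since the sequence is bounded, the convergence is uniform on compact subsets of $L^1(\Omega)$. By Lemma \ref{basic}, $\{D\mathbf 1_{\Omega(Q)}:Q\in\Gamma\}$ is such a subset. So we can fix $\nu$ such that, for all $Q$ and $i$,
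$$\omega_i(Q)\ \ge\ \sigma(Q)\sum_{l\in \mathcal E_i(Q)}|I_l|-\tau\varepsilon'\ \ge\ \sigma(Q)\Bigl(\frac1\rho+\tau g_i(Q)\Bigr)-4\tau\varepsilon' .$$
The last step uses (\ref{prob}) and $\sigma\le1$. This is the required lower bound.
\end{proof}

We can now answer the first half of our question.

\begin{Thm}\label{main}
Let $D$ be a density such that $\sigma(Q)>0$ for all $Q\in\Gamma$. The following statements are equivalent:
\begin{enumerate}
\item For every admissible utility there is a balanced suitable solution.
\item Every continuous equivariant map $\Gamma\to W$ has a zero.
\item The number $\rho$ is a prime power and $\rho\le k$.
\end{enumerate}
The implications $3\Rightarrow2\Rightarrow1$ hold for every density.
\end{Thm}
\begin{proof}
Lemma \ref{zero} is the implication $3\Rightarrow2$. For $2\Rightarrow1$, use the map with coordinates $\omega_i-\sigma/\rho$.

To prove $1\Rightarrow2$, suppose that $g:\Gamma\to W$ is continuous, equivariant and never zero. By compactness there is $\varepsilon>0$ with $\sigma\cdot(\max_ig_i-\min_ig_i)\ge3\varepsilon$ on $\Gamma$. For the utility of Theorem \ref{universal}, the largest and the smallest load differ by at least $\tau\varepsilon$ in every suitable solution. So statement 1 fails.

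Finally, assume 1 and 2. Since $\sigma>0$, all loads of a balanced solution are positive, and Lemma \ref{row} gives $\rho\le k$. Since $\Gamma\subseteq\mathcal C_\rho$, statement 2 and Theorem \ref{BZthm} show that $\rho$ is a prime power.
\end{proof}

The hypothesis $\sigma>0$ only says that the facilities cannot cover all the demand. Note that the criterion does not otherwise depend on the density. It also decides when problem BL attains its obvious lower bound.

\begin{Cor}
Let $D$ be uniform, $\phi<1$, and $C$ strictly convex. The optimal value of problem BL is equal to
$$\rho I+\rho\,C\Bigl(\frac{1-\phi}\rho\Bigr)+L(\phi)$$
for every admissible utility if and only if $\rho$ is a prime power and $\rho\le k$.
\end{Cor}
\begin{proof}
Here $\sigma=1-\phi$ on $\Gamma$. By Jensen's inequality, the displayed number is a lower bound, attained exactly at the balanced solutions. The minimum in BL exists by Lemma \ref{basic}, and Theorem \ref{main} applies.
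\end{proof}

\section{An estimate of the unavoidable congestion}

When exact balance cannot be guaranteed, the planner still wants to keep the largest load small. The best possible guarantee is
$$\beta=\sup_{D,u}\ \min_{Q\in\Gamma}\ \max_i\ \omega_i(Q),$$
where $D$ ranges over all densities and $u$ over the utilities admissible for $D$. If the $m$ largest loads are equal, then none exceeds $1/m$. We shall force such a tie with $m$ close to $\min\{\rho,k\}$, by mapping a skeleton of a cell model of $\mathcal C_\rho$ into $\Gamma$.

\subsection{Ties among the largest coordinates}

Let $\Pi\subset\R^\rho$ be the permutohedron, the convex hull of the permutations of $(1,\dots,\rho)$. We recall its faces (see \cite{Ziegler}). They correspond to the ordered partitions $(B_1,\dots,B_r)$ of $\{1,\dots,\rho\}$ into \emph{blocks}. The vertices of a face give the lowest values to $B_1$, the next ones to $B_2$, and so on. The face is parallel to the space of vectors with sum zero on each block, and has dimension $\sum_l(|B_l|-1)$.

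The blocks of a point $x\in\Pi$ are those of the face that contains $x$ in its relative interior. Coordinates of $x$ in different blocks differ by at least $1$. The blocks of any point close to $x$ are unions of blocks of $x$.

Take one copy of $\Pi$ for each linear order $\prec$ of $\{1,\dots,\rho\}$, and identify $(x,\prec)$ with $(x,\prec')$ when the two orders agree within each block of $x$. The result is the Salvetti complex $X$ (\cite{Salvetti}, see also \cite{BZ,AKM}). It is a finite regular cell complex of dimension $\rho-1$, and a cell is a face of $\Pi$ together with an order on each of its blocks. Relabeling permutes the cells freely, since a permutation that preserves every block and its order is the identity. We write $[x,\prec]$ for the points of $X$, and $X^{(j)}$ for its $j$-skeleton.

The next lemma is a partial coincidence statement in the style of Cohen and Lusk \cite{CL}. We deduce it from Theorem \ref{BZthm}.

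\begin{Lem}\label{top}
Let $\rho$ be a prime power and $2\le m\le\rho$. For every continuous equivariant map $\theta:X^{(m-1)}\to\R^\rho$ there is a point at which the $m$ largest coordinates of $\theta$ are equal.
\end{Lem}
\begin{proof}
We first describe a continuous equivariant map $\mathcal C_\rho\to X$. Given $Y$, let $z\in\R^\rho$ be the vector of the first coordinates of its points, multiplied by $\rho/\min_{i\ne j}|y_i-y_j|$. Let $x$ be the point of $\Pi$ nearest to $z$. The vector $z-x$ is orthogonal to the face of $x$, so it is constant on each block. For $i\ne j$ in one block we get $|z_i-z_j|=|x_i-x_j|\le\rho-1$, and hence $y_i$ and $y_j$ have different second coordinates. Send $Y$ to $[x,\prec]$, where $\prec$ is any order along which the second coordinates do not decrease. This does not depend on the choice of $\prec$. It is continuous on each of the finitely many closed sets where a given order is allowed, and therefore on $\mathcal C_\rho$.

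Suppose that the lemma fails, and let $\theta_{(m)}$ be the $m$-th largest coordinate of $\theta$. The vector with entries $\max\{\theta_i-\theta_{(m)},0\}$ is never zero and has at most $m-1$ positive entries. Dividing by their sum gives a continuous equivariant map $X^{(m-1)}\to\Delta^{(m-2)}$, where $\Delta$ is the standard simplex in $\R^\rho$.

For $j\le\rho-2$, a continuous equivariant map $X^{(j)}\to\Delta^{(j-1)}$ extends to one $X^{(j+1)}\to\Delta^{(j)}$. Indeed, $\Delta^{(j-1)}$ contracts linearly to a vertex inside $\Delta^{(j)}$, so the map extends over one $(j+1)$-cell of each orbit, and the free action carries the extension to the other cells. By induction we obtain a map $X\to\Delta^{(\rho-2)}=\partial\Delta$. Composing with $\mathcal C_\rho\to X$ and subtracting the barycenter of $\Delta$, we contradict Theorem \ref{BZthm}.
\end{proof}

\subsection{From the skeleton to suitable solutions}

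As in \cite{AKM}, we picture a point of $X$ as a configuration in a strip, with the blocks side by side and each block stacked vertically. We fold a thin strip into a small copy of $K$. The large blocks do not have enough room there, and we separate their members with the map $s$ of (\ref{monotone}).

\begin{Lem}\label{fold}
Let $S\ge1$, and let $R$ be a rectangle with both sides at least $160S$ and area at least $1600\rho S$. Then there is a continuous injective map $E:[1,\rho]\times[0,S]\to R$ such that $|E(z)-E(z')|>1$ whenever $|z-z'|\ge1/2$.
\end{Lem}
\begin{proof}
Write $R=[0,b]\times[0,a]$ and $r=20S$. Join the segments $[2r,b-2r]\times\{(2j-1)r\}$, $1\le j\le\lfloor a/(2r)\rfloor$, by half circles of radius $r$, alternately on the right and on the left. This gives a serpentine curve $\gamma$ of length at least $(b/2)\cdot a/(4r)\ge10\rho$. Parametrize it by arc length, and let $e$ be a continuous unit normal. The open normal segments of length $2r$ centered on $\gamma$ are pairwise disjoint and lie in $R$. Define
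$$E(x,t)=\gamma(5x)+5t\,e(5x),\qquad 0<x<2\rho,\quad|t|<2S .$$
This is a homeomorphism onto an open subset of $R$. As $|5t|<r/2$ and the curvature is at most $1/r$, it multiplies the length of every curve by at least $5/2$.

For $z\in[1,\rho]\times[0,S]$, the closed disk of radius $1/2$ about $z$ lies in the domain. A segment from $E(z)$ to the nearest point outside the image of the open disk is the image of a curve of length at least $1/2$. So that image contains the open disk of radius $5/4$ about $E(z)$, and injectivity gives the claim.
\end{proof}

\begin{Lem}\label{skeleton}
Let $S\ge3$ be an integer, and suppose that $k\ge1000S^2$ and $\phi\le10^{-6}S^{-3}$. If $2\le m\le\min\{\rho,(1-2/S)k\}$, then there is a continuous equivariant map $X^{(m-1)}\to\Gamma$. In particular, these hypotheses imply $\Gamma\neq\emptyset$.
\end{Lem}
\begin{proof}
\emph{Step 1: normalization.} The statement is invariant under invertible linear maps. By John's ellipse theorem, we may assume that $P$ lies between concentric disks of radii $1/4$ and $1/2$. Then $|v|/2\le w_P(v)\le|v|$, $|P|\ge\pi/16$, and $P$ is contained in the unit disk about $0$. By the same theorem, $K$ contains a rectangle $R$ and is contained in a translate of $3R$. By (\ref{width}), both sides of $R$ are at least $(k-1)/6\ge160S^2$.

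In particular, $\Omega$ contains a disk of radius $2$, with center $z$ say. By convexity $\frac12(z+\Omega)+P\subseteq\Omega$, so $|K|\ge|\Omega|/4$. Hence
$$|R|\ge\frac{|\Omega|}{36}=\frac{\rho|P|}{36\phi}\ge1600\rho S^3 .$$
Lemma \ref{fold} applies to $\frac1SR$ and gives a map $E$ with values in $\frac1SK$.

\smallskip
\noindent\emph{Step 2: configurations in the strip.} Call a block \emph{small} if it has at most $S$ elements, and \emph{large} otherwise. If $|x_i-x_j|\le1/2$, then $i$ and $j$ are in one block of $x$. To $\zeta=[x,\prec]\in X$ associate the set $\Lambda(\zeta)$ of all $t\in[0,S]^\rho$ such that, whenever $i\prec j$ and $|x_i-x_j|\le1/2$,
$$t_j>t_i,\qquad\text{and moreover}\quad t_j\ge t_i+1\ \text{ if their block is small.}$$
This set is convex. It is nonempty, as one sees by treating each block separately.

Every point $\zeta'$ close to $\zeta$ has the form $[x',\prec']$, where $x'$ is close to $x$ and $\prec'$ agrees with $\prec$ on the blocks of $x$. If $|x'_i-x'_j|\le1/2$, then also $|x_i-x_j|\le1/2$. If the block of such a pair is small for $x'$, it is small for $x$. Hence $\Lambda(\zeta)\subseteq\Lambda(\zeta')$, and Lemma \ref{selection} gives a continuous equivariant selection $t(\zeta)$.

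Put $y_i=E(x_i,t_i(\zeta))$. This defines a continuous equivariant map $Y:X\to\mathcal C_\rho$ with all $y_i\in\frac1SK$. Moreover, $|y_i-y_j|>1$ unless $i$ and $j$ belong to the same large block.

\smallskip
\noindent\emph{Step 3: separating the large blocks.} Let $\zeta\in X^{(m-1)}$, and let $B$ be the union of its large blocks. Each large block satisfies $|B_l|\le(1+1/S)(|B_l|-1)$, and $\sum_l(|B_l|-1)\le m-1$. Therefore
\begin{equation}\label{sizeB}
|B|\le\Bigl(1+\frac1S\Bigr)\Bigl(1-\frac2S\Bigr)(k-1)<\Bigl(1-\frac1S\Bigr)(k-1).
\end{equation}
Define
$$q_i=y_i+\Bigl(1-\frac1S\Bigr)\frac1{|B|}\sum_{l\in B}s(y_i-y_l),$$
where the average is replaced by $s(0)$ if $B=\emptyset$. Then $q_i\in\frac1SK+(1-\frac1S)K=K$.

Let $i\ne j$ and $v=y_i-y_j$. By (\ref{monotone}), each $l\in B$ makes a nonnegative contribution to $\langle v,q_i-q_j\rangle$. If $|v|>1$, it follows that $\langle v,q_i-q_j\rangle\ge|v|^2>w_P(v)$. Otherwise $i,j\in B$, and the terms $l=i$ and $l=j$ give
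$$\langle v,q_i-q_j\rangle\ge\Bigl(1-\frac1S\Bigr)\frac{\langle v,s(0)-s(-v)\rangle+\langle v,s(v)-s(0)\rangle}{|B|}=\Bigl(1-\frac1S\Bigr)\frac{w_K(v)}{|B|}>w_P(v),$$
by (\ref{width}) and (\ref{sizeB}). So $\Lambda_1(Y(\zeta))$ is a nonempty subset of $\Gamma$ for every $\zeta\in X^{(m-1)}$. A second application of Lemma \ref{selection} completes the proof.
\end{proof}

\subsection{The bound for an arbitrary number of facilities}

Lemmas \ref{top} and \ref{skeleton} handle prime powers. For other $\rho$ we place a slightly larger prime number of facilities and then remove the surplus. The customers of the removed facilities could all move to the same place, so we also control their second and third choices. We use the theorem of Baker, Harman and Pintz \cite{BHP} that $[x-x^{0.525},x]$ contains a prime for all large $x$.

\begin{Thm}\label{congestion}
For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that the following holds. If $\phi\le\delta$ and $\min\{\rho,k\}\ge1/\delta$, then
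$$\frac{1-\phi}{\min\{\rho,k\}}\ \le\ \beta\ \le\ \frac{1+\varepsilon}{\min\{\rho,k\}}+\frac1\rho .$$
If $\rho$ is a prime power, the term $1/\rho$ can be omitted.
\end{Thm}
\begin{proof}
Put $n=\min\{\rho,k\}$. For the uniform density the loads add up to $1-\phi$, and by Lemma \ref{row} there is an admissible utility for which at most $n$ of them are positive (any will do if $\rho\le k$). This proves the lower bound.

For the upper bound, fix $0<\eta\le1/6$ with $\frac{1+2\eta}{1-2\eta}+5\eta\le1+\varepsilon$, and put $S=\lceil2/\eta\rceil$. We take $\delta$ small in terms of $\eta$. Let $N$ be any prime power with $\rho\le N\le2\rho$. Then Lemmas \ref{top} and \ref{skeleton} apply to $N$ facilities, with
$$m=\min\{N,\lfloor(1-2/S)k\rfloor\}\ge(1-2\eta)n .$$
Hence, for every continuous equivariant map $\theta:\Gamma_N\to[0,\infty)^N$, there is $Q\in\Gamma_N$ with
\begin{equation}\label{flat}
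\max_i\theta_i(Q)\le\frac1{(1-2\eta)n}\sum_i\theta_i(Q).
\end{equation}
Fix a density and an admissible utility. If $\rho$ is a prime power, we take $N=\rho$ and $\theta=\omega$, and we are done. In general, let $N$ be a prime with $\rho\le N\le\rho+2\rho^{0.525}$.

\smallskip
\noindent\emph{Step 1: a solution with $N$ facilities.} Given $Q\in\Gamma_N$, assign to each customer in $\Omega$ a list of the facilities. The facility that covers the customer comes first, if there is one, and the others follow by increasing utility. Almost every list is well defined, by admissibility. Let $a_i$ be the mass of the customers with $i$ in first place. Let $b_{ji}$ be the mass of those with $j$ in first place and $i$ in second or third place, and put $b_i=\sum_jb_{ji}$. Then
$$\sum_ia_i=1,\qquad b_{ji}\le a_j,\qquad\sum_ib_{ji}=2a_j .$$
As in Lemma \ref{basic}, the map with coordinates $\theta_i=a_i+\eta b_i$ is continuous and equivariant. By (\ref{flat}), we can fix $Q$ such that
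\begin{equation}\label{theta}
a_i+\eta b_i\le\frac{1+2\eta}{(1-2\eta)n}\le\frac2n\qquad\text{for all }i .
\end{equation}

Suppose that a set $T$ of facilities is removed. Every customer that is then served, including those that were covered by a removed facility, uses the first facility of its list that is not in $T$. So the load of $i\notin T$ is at most
\begin{equation}\label{after}
a_i+\sum_{j\in T}b_{ji}+r(T),
\end{equation}
where $r(T)$ is the mass of the customers whose first three facilities all lie in $T$.

\smallskip
\noindent\emph{Step 2: candidates for removal.} The set $J=\{j:a_j\le(1+\eta)/N\}$ has at least $\eta N/2$ elements. Call a pair $(j,i)$ \emph{heavy} if $b_{ji}>\eta/n$. For a fixed $j\in J$ there are at most $4/\eta$ heavy pairs, because $2a_j\le4/n$. For a fixed $i$ there are at most $2/\eta^2$, by (\ref{theta}). A greedy choice therefore gives $J'\subseteq J$ with
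$$|J'|\ge\frac{\eta N}{2(1+8/\eta^3)}$$
such that, for each $i$, at most one pair $(j,i)$ with $j\in J'$ is heavy.

\smallskip
\noindent\emph{Step 3: random removal.} Put each element of $J'$ into a set $T_0$ independently with probability $p=N^{-2/5}$. We claim that each of the following events has probability tending to $1$ as $N\to\infty$, at a rate that depends only on $\eta$.
\begin{itemize}
\item $|T_0|\ge N-\rho$. The mean of $|T_0|$ is of order $N^{3/5}$, while $N-\rho\le2N^{0.525}$, so Chebyshev's inequality applies.
\item $r(T_0)\le\eta/N$. The mean of $r(T_0)$ is at most $p^3=N^{-6/5}$, so Markov's inequality applies.
\item For every $i$, the sum of $b_{ji}$ over the $j\in T_0$ for which $(j,i)$ is not heavy is at most $3\eta/n$. Multiplied by $n/\eta$, this sum becomes a sum $Z_i$ of independent variables with values in $[0,1]$, and $\mathbb EZ_i\le2p/\eta^2$ by (\ref{theta}). The Chernoff bound gives $\Pr(Z_i\ge3)\le(\mathrm e\,\mathbb EZ_i/3)^3\le8\eta^{-6}N^{-6/5}$, and we add over the $N$ values of $i$.
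\end{itemize}
For small $\delta$, some $T_0$ has all three properties. Remove a subset $T\subseteq T_0$ with exactly $N-\rho$ elements. The remaining facilities form a suitable solution in $\Gamma_\rho$. In (\ref{after}) there is at most one heavy term, and it is at most $(1+\eta)/N$. So every load is at most
$$\frac{1+2\eta}{(1-2\eta)n}+\frac{1+\eta}N+\frac{3\eta}n+\frac\eta N\ \le\ \frac{1+\varepsilon}n+\frac1\rho .$$
This proves the upper bound.
\end{proof}

With $\varepsilon=1$, the theorem gives $\beta\le3/\min\{\rho,k\}$ for large $\rho$ and $k$, up to a fixed positive occupied fraction. Far beyond the row number, it gives the exact asymptotic value, uniformly in the shapes of $\Omega$ and $P$.

\begin{Cor}\label{asymptotic}
Along any sequence of instances with $k\to\infty$, $\rho/k\to\infty$ and $\phi\to0$, one has $k\beta\to1$.
\end{Cor}

\section{Examples}

\noindent\emph{Example 1.} Let $\Omega$ be the unit disk and $P$ a disk of radius $r$, so that $k=\lfloor1/r\rfloor$ and $\phi=\rho r^2$. Take the uniform density and $r\le1/7$. By Theorem \ref{main}, there is a utility for which five facilities can be balanced and seven facilities can be balanced, but six cannot. As $r\to0$, Corollary \ref{asymptotic} gives $\beta=(1+o(1))\,r$ throughout the range $r^{-1}\ll\rho\ll r^{-2}$.

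\medskip
\noindent\emph{Example 2.} The row number gives the right order even if only the Euclidean utility $u(q,y)=|q-y|$ is allowed. Let $\Omega=[0,1]^2$, and let $P$ be a disk of radius $r$ rooted at its center, so that $k=\lfloor1/(2r)\rfloor$. If $\rho\le k$ is a prime power, Theorem \ref{main} gives a balanced Voronoi partition for every density.

Now let $D$ be supported in $\{q\in\Omega:|q|\le r/4\}$. No facility meets this set, since $(\sqrt2-1)r>r/4$. If facilities $i$ and $j$ both have positive load, then $|q_i|$ and $|q_j|$ differ by at most $r/2$. The angle $\alpha$ between $q_i$ and $q_j$ then satisfies $2r\le|q_i-q_j|\le r/2+\sqrt2\,\alpha$, so $\alpha>r$. Hence at most $1+\pi/(2r)<1+\pi(k+1)$ facilities have positive load. For every $\rho$ and every suitable solution, some load exceeds $1/(1+\pi(k+1))$.

\section{Conclusions}

For identical convex facilities in a convex region, we have determined exactly when location alone guarantees equal loads: the number of facilities must be a prime power, and they must fit in a row in every direction. The same row number gives the unavoidable congestion when many small facilities occupy a small part of the region.

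Several questions remain open. If $\rho$ is not a prime power and is at most of the order of $k$, the bounds of Theorem \ref{congestion} differ by a factor of up to $2+o(1)$, and we do not know whether the term $1/\rho$ is needed. The utilities of Theorem \ref{universal} oscillate rapidly and produce only a small imbalance. Our results do not decide whether the prime power condition is still necessary for the distance-based utilities of \cite{MPR}. Finally, the existence proofs are topological, and it would be useful to compute nearly balanced solutions efficiently.

\begin{thebibliography}{99}

\bibitem{AAK} Akopyan, A., Avvakumov, S., Karasev, R.: Convex fair partitions into an arbitrary number of pieces. arXiv:1804.03057.

\bibitem{Alpert} Alpert, H.: Restricting cohomology classes to disk and segment configuration spaces. Topology Appl. 230 (2017).

\bibitem{AKM} Alpert, H., Kahle, M., MacPherson, R.: Configuration spaces of disks in an infinite strip. J. Appl. Comput. Topol. 5 (2021). arXiv:1908.04241.

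\bibitem{AHA} Aurenhammer, F., Hoffmann, F., Aronov, B.: Minkowski-type theorems and least-squares clustering. Algorithmica 20 (1998).

\bibitem{AK} Avvakumov, S., Karasev, R.: Equipartition of a segment. Math. Oper. Res. 48 (2023).

\bibitem{BHP} Baker, R.C., Harman, G., Pintz, J.: The difference between consecutive primes, II. Proc. London Math. Soc. 83 (2001).

\bibitem{BBKW} Baron, O., Berman, O., Krass, D., Wang, Q.: The equitable location problem on the plane. European J. Oper. Res. 183 (2007).

\bibitem{BBK} Baryshnikov, Y., Bubenik, P., Kahle, M.: Min-type Morse theory for configuration spaces of hard spheres. Int. Math. Res. Not. (2014). arXiv:1108.3061.

\bibitem{BZ} Blagojevi\'c, P.V.M., Ziegler, G.M.: Convex equipartitions via equivariant obstruction theory. Israel J. Math. 200 (2014). arXiv:1202.5504.

\bibitem{Browder} Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. 177 (1968).

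\bibitem{CD} Carlsson, J.G., Devulapalli, R.: Dividing a territory among several facilities. INFORMS J. Comput. 25 (2013).

\bibitem{Chaudhuri} Chaudhuri, P.: On a geometric notion of quantiles for multivariate data. J. Amer. Statist. Assoc. 91 (1996).

\bibitem{CL} Cohen, F., Lusk, E.L.: Configuration-like spaces and the Borsuk--Ulam theorem. Proc. Amer. Math. Soc. 56 (1976).

\bibitem{GKPR} Gei\ss, D., Klein, R., Penninger, R., Rote, G.: Optimally solving a transportation problem using Voronoi diagrams. Comput. Geom. 46 (2013). arXiv:1206.3057.

\bibitem{GKW} Gonz\'alez, J., Kahle, M., Wawrykow, N.: The 15 puzzle and homological stability in the space direction. arXiv:2602.21300.

\bibitem{KHA} Karasev, R., Hubard, A., Aronov, B.: Convex equipartitions: the spicy chicken theorem. Geom. Dedicata 170 (2014). arXiv:1306.2741.

\bibitem{MPR} Mallozzi, L., Puerto, J., Rodr\'iguez-Madrena, M.: On location-allocation problems for dimensional facilities. arXiv:1806.10074.

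\bibitem{PAFB} Pavone, M., Arsie, A., Frazzoli, E., Bullo, F.: Equitable partitioning policies for mobile robotic networks. arXiv:0903.5267.

\bibitem{Saari} Saari, D.G.: A dictionary for voting paradoxes. J. Econom. Theory 48 (1989).

\bibitem{Salvetti} Salvetti, M.: Topology of the complement of real hyperplanes in $\mathbb C^N$. Invent. Math. 88 (1987).

\bibitem{Vassiliev} Vassiliev, V.A.: Braid group cohomologies and algorithm complexity. Funct. Anal. Appl. 22 (1988).

\bibitem{Ziegler} Ziegler, G.M.: Lectures on Polytopes. Springer, New York (1995).

\end{thebibliography}

\end{document}
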